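# A short proof that rotations can be learned with little regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof that a rotation of $\mathbb R^n$ can be learned online with expected regret $O(\sqrt{nL})$, where $L\ge 16n$ is the loss of the best rotation in hindsight. This is the main theorem of Hazan, Kale and Warmuth (COLT 2010). The proof follows the pattern of the Perceptron convergence theorem: it bounds one inner product, expands one square, and sums over the trials. It gives regret at most $3\sqrt{nL}$ in $O(n^2)$ time per trial, with no knowledge of $L$ and no restarts.

## 1 Introduction

Estimating a rotation from pairs of directions is a basic task in vision, robotics and attitude control. Smith and Warmuth [SW08] asked whether it can be done online with small regret. Hazan, Kale and Warmuth [HKW10a] stated the bound $O(\sqrt{nL})$ and showed that no algorithm can do better.

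Their analysis of the upper bound uses Follow-The-Perturbed-Leader, Haar-distributed singular vectors, and the solution of Wahba's problem. It also has a gap. It translates the noise matrix $\mathbf N$ as if its Lebesgue density were proportional to $\exp(-\varepsilon\sum_i\sigma_i)$, where the $\sigma_i$ are the singular values of $\mathbf N$. The true density has the additional factor $\prod_{i<j}|\sigma_i^2-\sigma_j^2|^{-1}$. The corrigendum [HKW10b] and the journal version [HKW16] switch to gradient descent with a "lazy" projection, and prove the weaker bound $O(\sqrt{nT})$ for $T$ trials.

The closest earlier work is Nie's thesis [Nie15]. As we recall it, the thesis recovers a bound of order $\sqrt{nL}+n$ for the same gradient descent algorithm, with a learning rate tuned to a known bound on $L$. We did not have the text of that proof, so we cannot compare it with ours line by line. Recent work gives adaptive bounds on the operator-norm ball [JMMM26], which are still at least $\sqrt T$ for this problem, and small-loss bounds on $\ell_p$ balls [May26].

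The difficulty is that the loss is linear, so its gradient has norm one even when the prediction is perfect. The usual analysis of gradient descent therefore pays for every trial. Our key step is to clip at radius $\theta$ but measure progress towards $(\theta+1)\mathbf R$, where $\mathbf R$ is the best rotation. This extra unit turns the per-trial cost into minus a perfect square. The argument needs no projection theorem and no matrix decomposition. It also allows $\theta$ to grow, which makes the doubling trick unnecessary.

The lazy projection and the prediction by a random sign are due to [HKW10b, HKW16]. Playing an inner product against a squared norm is Novikoff's method [Nov62]. Tuning by the learner's own loss is due to Auer, Cesa-Bianchi and Gentile [ACBG02], and potentials with a growing scale are standard (see [OCCB15]).

**Outline of paper:** Section 2 states the problem and the result, and shows how to sample a rotation. Section 3 gives the algorithm and the whole regret analysis. Appendix A, which the main proof does not use, treats a harder protocol mentioned in [HKW10a].

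## 2 Preliminaries and Problem Statement

### 2.1 Notation.

We write $\mathcal{SO}(n)$ for the group of rotations of $\mathbb R^n$ and $\|\mathbf x\|$ for the Euclidean norm. For matrices, $\mathbf A\bullet\mathbf B=\sum_{ij}A_{ij}B_{ij}$ and $\|\mathbf A\|_F^2=\mathbf A\bullet\mathbf A$. Thus $\|\mathbf R\|_F^2=n$ for every rotation $\mathbf R$. We assume $n\ge2$, since for $n=1$ there is only one rotation and the regret is zero.

### 2.2 The Online Rotation Problem.

Fix any sequence of pairs of unit vectors $(\mathbf x_t,\mathbf y_t)$, unknown to the learner. In trial $t=1,\dots,T$:

1. The learner sees $\mathbf x_t$.
2. It chooses $\mathbf R_t\in\mathcal{SO}(n)$, possibly at random.
3. It sees $\mathbf y_t$ and pays $L_t(\mathbf R_t)$, where

$$L_t(\mathbf R)=\tfrac12\|\mathbf R\mathbf x_t-\mathbf y_t\|^2=1-\mathbf y_t^\top\mathbf R\mathbf x_t. \tag{1}$$

Put $L=\min_{\mathbf R\in\mathcal{SO}(n)}\sum_tL_t(\mathbf R)$ and $\mathrm{Regret}_T=\sum_tL_t(\mathbf R_t)-L$.

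### 2.3 Main Result.

The following statement contains Theorem 1 of [HKW10a].

**Theorem 1** *Algorithm 1 below is given neither $T$ nor $L$, takes $O(n^2)$ time per trial, and on every sequence of examples satisfies*

$$\mathbf E[\mathrm{Regret}_T]\le 2\sqrt{n(L+2n)}+2n.$$

*In particular, $\mathbf E[\mathrm{Regret}_T]\le3\sqrt{nL}$ whenever $L\ge16n$.*

### 2.4 Sampling a Rotation.

On average, the learner can predict any point of the unit ball.

**Lemma 2** *Given a unit vector $\mathbf x$ and a vector $\mathbf p$ with $\|\mathbf p\|\le1$, one can sample in $O(n^2)$ time a rotation $\mathbf R$ with $\mathbf E[\mathbf R\mathbf x]=\mathbf p$.*

**Proof:** Write $\mathbf p=\|\mathbf p\|\mathbf v$ with $\|\mathbf v\|=1$. Draw $\hat{\mathbf y}=\pm\mathbf v$ with probabilities $(1\pm\|\mathbf p\|)/2$, so that $\mathbf E[\hat{\mathbf y}]=\mathbf p$. If $\hat{\mathbf y}=\mathbf x$, take $\mathbf R=\mathbf I$. Otherwise, reflect first in any hyperplane containing $\mathbf x$ and the origin, and then in $(\mathbf x-\hat{\mathbf y})^\perp$. The result is a rotation that sends $\mathbf x$ to $\hat{\mathbf y}$. Each reflection is a rank-one modification of $\mathbf I$, so the product takes $O(n^2)$ time. ■

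## 3 Algorithm and Analysis

The algorithm keeps an unconstrained $n\times n$ matrix $\mathbf W_t$. In each trial it clips the image of $\mathbf x_t$ to length at most $\theta_t$ and then adds $\mathbf y_t$ to that image.

---

**Algorithm 1** Clip-and-Add

1. Set $\mathbf W_1=\mathbf 0$ and $S_0=0$. For $t=1,2,\dots$, repeat steps 2–6.
2. Set $\lambda_t=2\sqrt{1+S_{t-1}/n}$ and $\theta_t=\lambda_t-1$.
3. Receive $\mathbf x_t$ and set $\mathbf p_t=\mathbf W_t\mathbf x_t/\max\{\theta_t,\|\mathbf W_t\mathbf x_t\|\}$.
4. Play a random rotation $\mathbf R_t$ with $\mathbf E[\mathbf R_t\mathbf x_t]=\mathbf p_t$, using Lemma 2.
5. Receive $\mathbf y_t$. Set $\ell_t=1-\mathbf y_t^\top\mathbf p_t$ and $S_t=S_{t-1}+\ell_t$.
6. Set $\mathbf W_{t+1}=\mathbf W_t+(\theta_t\mathbf p_t+\mathbf y_t-\mathbf W_t\mathbf x_t)\mathbf x_t^\top$.

---

Each trial takes $O(n^2)$ time, and only $\mathbf R_t$ is random. By (1), $\ell_t\in[0,2]$ is the expected loss in trial $t$. Hence $\lambda_t$ is nondecreasing and $\mathbf E[\mathrm{Regret}_T]=S_T-L$.

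**Proof of Theorem 1:** Let $\mathbf R$ be a best rotation. Fix a trial, drop the index $t$, and write $\mathbf W'$ for $\mathbf W_{t+1}$. Let $r=\max\{0,\|\mathbf W\mathbf x\|-\theta\}$ be the length clipped off. Then $\mathbf W\mathbf x=(\theta+r)\mathbf p$, and either $r=0$ or $\|\mathbf p\|=1$.

Since $\mathbf W'-\mathbf W=(\mathbf y-r\mathbf p)\mathbf x^\top$,

$$(\mathbf W'-\mathbf W)\bullet\mathbf R=\mathbf y^\top\mathbf R\mathbf x-r\,\mathbf p^\top\mathbf R\mathbf x\ \ge\ (1-r)-L_t(\mathbf R). \tag{2}$$

Since $\mathbf W'$ and $\mathbf W$ agree on $\mathbf x^\perp$, and $\lambda=\theta+1$,

$$\begin{aligned}
\|\mathbf W'\|_F^2-\|\mathbf W\|_F^2&=\|\theta\mathbf p+\mathbf y\|^2-\|(\theta+r)\mathbf p\|^2\\
&=1+2\theta(1-\ell)-2\theta r-r^2\\
&=2\lambda(1-r)-2\theta\ell-(1-r)^2.
\end{aligned} \tag{3}$$

Discard the last square, divide by $2\lambda$, and subtract (2). The terms $1-r$ cancel. Because $\lambda_{t+1}\ge\lambda_t$, the potential $\Phi_t=\|\mathbf W_t\|_F^2/(2\lambda_t)-\mathbf W_t\bullet\mathbf R$ therefore satisfies

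$$\Phi_{t+1}-\Phi_t\le L_t(\mathbf R)-\ell_t+\frac{\ell_t}{\lambda_t}.$$

Now $\Phi_1=0$, and $\Phi_t=\|\mathbf W_t-\lambda_t\mathbf R\|_F^2/(2\lambda_t)-n\lambda_t/2\ge-n\lambda_t/2$. Summing over the trials gives

$$S_T-L\le\frac{n\lambda_{T+1}}2+\sum_{t=1}^T\frac{\ell_t}{\lambda_t}. \tag{4}$$

It remains to substitute for $\lambda_t$. As $\ell_t\le2\le n$, we have $\sqrt n\,\lambda_t\ge2\sqrt{S_t}\ge\sqrt{S_t}+\sqrt{S_{t-1}}$. Since $\ell_t=S_t-S_{t-1}$,

$$\sum_{t=1}^T\frac{\ell_t}{\lambda_t}\le\sqrt n\sum_{t=1}^T\left(\sqrt{S_t}-\sqrt{S_{t-1}}\right)=\sqrt{nS_T}. \tag{5}$$

So $\Delta=S_T-L$ satisfies $\Delta\le2\sqrt{n(n+L+\Delta)}$. If $\Delta\le0$ we are done. Otherwise squaring gives $(\Delta-2n)^2\le4n(L+2n)$, which is the stated bound. For $L\ge16n$ this bound is at most $(2\sqrt{9/8}+1/2)\sqrt{nL}<3\sqrt{nL}$. ■

**Remark.** A footnote in [HKW10a] allows any examples with $w=\|\mathbf x\|\|\mathbf y\|\le1$. The squared loss is then $w$ times that of the normalized example, plus a nonnegative term independent of the rotation. Run the algorithm on the normalized example, and multiply both $\ell_t$ and the increment of $\mathbf W_t$ by $w$ (with no update if $w=0$). Both sides of (2) scale by $w$, and by convexity the increase in $\|\mathbf W\|_F^2$ is at most $w$ times (3). The rest of the proof is unchanged.

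## 4 Conclusions

The optimal small-loss bound for learning rotations follows from inequality (2) and identity (3). The only facts used about the comparator are $\|\mathbf R\mathbf x_t\|=1$ and $\|\mathbf R\|_F^2=n$. The same algorithm therefore competes with every orthogonal matrix, which also covers the online Procrustes problem of [HKW10a].

Algorithm 1 looks at $\mathbf x_t$ before it chooses $\mathbf R_t$, as the problem allows. Appendix A removes this dependence at the cost of $O(n^3)$ time and a less elementary proof. We do not know whether $O(n^2)$ time suffices there.

## A Choosing the Rotation Before Seeing the Instance

A remark in [HKW10a] asserts that the regret bound survives when $\mathbf R_t$ must be chosen before $\mathbf x_t$ is revealed. For completeness we prove this too. We run Matrix Hedge [WK06] in a Clifford algebra representation of the kind that Saunderson, Parrilo and Willsky [SPW15] use to describe the convex hull of $\mathcal{SO}(n)$. The exponentially large matrices occur only in the analysis.

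We quote one result, the Golden–Thompson inequality [Gol65, Tho65]: for real symmetric matrices $\mathbf B,\mathbf C$ of the same size, $\mathbf{Tr}\,e^{\mathbf B+\mathbf C}\le\mathbf{Tr}(e^{\mathbf B}e^{\mathbf C})$.

Let $\mathcal E=\{\mathbf s\in\{\pm1\}^n:\prod_is_i=1\}$.

---

**Algorithm 2** Hedge over even sign patterns (trial $t$, starting from $S_0=0$)

1. Set $\lambda_t=2\sqrt{1+S_{t-1}/n}$.
2. Write $\sum_{i<t}\mathbf y_i\mathbf x_i^\top=\mathbf U\,\mathrm{diag}(\boldsymbol\sigma)\mathbf V^\top$ with $\mathbf U,\mathbf V\in\mathcal{SO}(n)$ and $\boldsymbol\sigma\in\mathbb R^n$.
3. Draw $\mathbf s\in\mathcal E$ with probability proportional to $\exp(\mathbf s^\top\boldsymbol\sigma/\lambda_t)$. Play $\mathbf R_t=\mathbf U\,\mathrm{diag}(\mathbf s)\mathbf V^\top$.
4. Receive $(\mathbf x_t,\mathbf y_t)$. Set $\ell_t=\mathbf E[L_t(\mathbf R_t)]$ and $S_t=S_{t-1}+\ell_t$.

---

Step 2 is a singular value decomposition, with the signs of the last columns and of $\sigma_n$ adjusted. As in [HKW10a], we count it as $O(n^3)$ time.

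For step 3, let $Z_i^\pm$ be the total weight of the suffixes $(s_i,\dots,s_n)$ with product $\pm1$. Then $Z_i^\pm=e^{\sigma_i/\lambda_t}Z_{i+1}^\pm+e^{-\sigma_i/\lambda_t}Z_{i+1}^\mp$, with $Z_{n+1}^+=1$ and $Z_{n+1}^-=0$. This lets us draw the signs one at a time in $O(n)$ total time. The same recursion with one sign fixed gives each $\mathbf E[s_i]$, and hence $\ell_t$, in $O(n^2)$ total time.

**Theorem 3** *Algorithm 2 takes $O(n^3)$ time per trial and satisfies $\mathbf E[\mathrm{Regret}_T]\le3\sqrt{n(L+n)}+9n$.*

We first construct the representation.

**Lemma 4** *There are a finite-dimensional Euclidean space $\mathcal H\ne\{0\}$ and a linear map $\mathcal A$ from $n\times n$ matrices to symmetric operators on $\mathcal H$ with the following properties.*

*(a) For unit vectors $\mathbf x,\mathbf y$, we have $\mathcal A(\mathbf y\mathbf x^\top)^2=\mathbf I$.*

*(b) For any $\mathbf U,\mathbf V\in\mathcal{SO}(n)$, the space $\mathcal H$ is an orthogonal sum of subspaces $\mathcal H_{\mathbf s}$, $\mathbf s\in\mathcal E$, of equal dimension. Every unit $\boldsymbol\psi\in\mathcal H_{\mathbf s}$ satisfies, for all vectors $\boldsymbol\sigma$ and matrices $\mathbf G$,*

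$$\mathcal A(\mathbf U\,\mathrm{diag}(\boldsymbol\sigma)\mathbf V^\top)\boldsymbol\psi=(\mathbf s^\top\boldsymbol\sigma)\boldsymbol\psi,\qquad \boldsymbol\psi^\top\mathcal A(\mathbf G)\boldsymbol\psi=\mathbf G\bullet\mathbf U\,\mathrm{diag}(\mathbf s)\mathbf V^\top.$$

**Proof:** For $0\le i\le n$, define the Jordan–Wigner matrices

$$\gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes i}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\mathbf I_2^{\otimes(n-i)}.$$

They are symmetric, square to $\mathbf I$, and anticommute in pairs. Put $\gamma(\mathbf x)=\sum_{i=1}^nx_i\gamma_i$. Then $\gamma(\mathbf x)^2=\|\mathbf x\|^2\mathbf I$, and orthogonal vectors have anticommuting images. Define $\mathcal A$ linearly by $\mathcal A(\mathbf y\mathbf x^\top)=\gamma(\mathbf y)\otimes\gamma(\mathbf x)$, so that (a) holds. The matrix $\Gamma=(\gamma_1\cdots\gamma_n)^{\otimes2}$ commutes with every $\gamma_i\otimes\gamma_j$ with $i,j\ge1$. We let $\mathcal H$ be its $+1$ eigenspace, to which every $\mathcal A(\mathbf G)$ restricts.

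Let $\mathbf u_i,\mathbf v_i$ be the columns of $\mathbf U,\mathbf V$. The matrices $\mathbf A_i=\gamma(\mathbf u_i)\otimes\gamma(\mathbf v_i)$ are commuting symmetric involutions. For $\mathbf s\in\{\pm1\}^n$, let $\mathcal H_{\mathbf s}$ be the joint eigenspace on which each $\mathbf A_i$ equals $s_i$. The invertible matrix $\gamma_0\gamma(\mathbf u_i)\otimes\mathbf I$ anticommutes with $\mathbf A_i$ and commutes with the other $\mathbf A_j$. It therefore flips $s_i$ alone, so all the $\mathcal H_{\mathbf s}$ have the same dimension.

The product $\gamma(\mathbf u_1)\cdots\gamma(\mathbf u_n)$ equals its own antisymmetrization, which by multilinearity is $\det(\mathbf U)\,\gamma_1\cdots\gamma_n$. The same holds for $\mathbf V$. Hence $\mathbf A_1\cdots\mathbf A_n=\Gamma$, and $\mathcal H=\bigoplus_{\mathbf s\in\mathcal E}\mathcal H_{\mathbf s}$.

The first formula in (b) holds because the operator there is $\sum_i\sigma_i\mathbf A_i$. For the second, it suffices to take $\mathbf G=\mathbf u_i\mathbf v_j^\top$. If $i=j$, both sides equal $s_i$. If $i\ne j$, then $\mathcal A(\mathbf G)$ anticommutes with $\mathbf A_i$, so $\mathcal A(\mathbf G)\boldsymbol\psi\perp\boldsymbol\psi$ and both sides vanish. ■

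**Proof of Theorem 3:** On $\mathcal H$, put $\mathbf C_t=\mathbf I-\mathcal A(\mathbf y_t\mathbf x_t^\top)$ and $\mathbf K_t=\sum_{i<t}\mathbf C_i$, and let $\tau=\mathbf{Tr}/\dim\mathcal H$. Lemma 4(b), applied to the $\mathbf U,\mathbf V$ of trial $t$, gives

$$\ell_t=\frac{\tau(e^{-\mathbf K_t/\lambda_t}\mathbf C_t)}{\tau(e^{-\mathbf K_t/\lambda_t})}.$$

By Lemma 4(a), the eigenvalues of $\mathbf C_t$ lie in $[0,2]$. Since $e^{-a}\le1-a+a^2/2$ for $a\ge0$, we have $e^{-\mathbf C_t/\lambda}\preceq\mathbf I-(1-1/\lambda)\mathbf C_t/\lambda$. Define $F_\lambda(\mathbf K)=-\lambda\ln\tau(e^{-\mathbf K/\lambda})$. The Golden–Thompson inequality now yields

$$F_{\lambda_t}(\mathbf K_{t+1})-F_{\lambda_t}(\mathbf K_t)\ge-\lambda_t\ln\left(1-\frac{(1-1/\lambda_t)\ell_t}{\lambda_t}\right)\ge\ell_t-\frac{\ell_t}{\lambda_t}.$$

We have $F_\lambda(\mathbf 0)=0$, and $F_\lambda(\mathbf K)$ is nondecreasing in $\lambda$ by the power mean inequality. Summing gives

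$$S_T-\sum_{t=1}^T\frac{\ell_t}{\lambda_t}\le F_{\lambda_{T+1}}(\mathbf K_{T+1}).$$

Apply Lemma 4(b) with $\mathbf U$ a best rotation, $\mathbf V=\mathbf I$ and $\mathbf s=(1,\dots,1)$. It gives a unit vector with $\boldsymbol\psi^\top\mathbf K_{T+1}\boldsymbol\psi=L$, so the least eigenvalue of $\mathbf K_{T+1}$ is at most $L$. Applied to the decomposition of $\sum_{t\le T}\mathbf y_t\mathbf x_t^\top$, the lemma shows that this eigenvalue has multiplicity at least $2^{1-n}\dim\mathcal H$. Hence

$$F_\lambda(\mathbf K_{T+1})\le L+\lambda(n-1)\ln2\le L+n\lambda.$$

Inequality (5) still holds, so $\Delta=S_T-L$ satisfies $\Delta\le3\sqrt{n(n+L+\Delta)}$. Solving for $\Delta$ gives $\Delta\le3\sqrt{n(L+n)}+9n$. ■
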